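# Space interactions in the noise: a positivity barrier and a critical noise intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sign of a population density on $\mathbb R^n$ that solves a linear stochastic heat equation driven by one Brownian motion $B$. The growth term is $\alpha>0$ times the mean of the density over a ball of radius $R$, and the noise coefficient is $\beta>0$ times its mean over a ball of radius $r$. The solution is nonnegative at time $t$ exactly when $\beta B(t)$ lies on or above a deterministic barrier. Suppose the initial density is nonnegative, nonzero and compactly supported. If $R<2r$, the solution changes sign at every positive time. If $R\ge 2r$, the barrier is $\theta t+O(\log t)$ with $\theta$ given by a variational formula, and there is a critical intensity $\beta_c$. Below $\beta_c$, positivity is lost at once but returns for good on all of $\mathbb R^n$. Above $\beta_c$ it is eventually lost for good. At $\beta_c$ the fraction of time with a nonnegative density has an arcsine limit law. We also treat more general compactly supported weights and initial densities with exponential tails. Finally, we show that a vaccination cost for this model is unbounded below.

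## 1 Introduction

This paper asks when the solution of a stochastic population model is a true density, if the space interactions enter the noise as well as the drift. By a *weight* we mean a compactly supported probability density on $\mathbb R^n$. A weight $\rho$ defines the space-mean $\rho*\varphi$ of a function $\varphi$. Given weights $\rho,\sigma$, constants $\alpha,\beta>0$ and a real Brownian motion $B$, we consider the Itô equation

$$
\begin{cases}
dY(t,x)=\big(\tfrac12\Delta Y(t,x)+\alpha\,\rho*Y(t,x)\big)dt+\beta\,\sigma*Y(t,x)\,dB(t),\\
Y(0,x)=\xi(x);\quad x\in\mathbb R^n.
\end{cases}\tag{1.1}
$$

Throughout, $\xi\in L^1\cap L^2$ is deterministic, nonnegative and nonzero.

**Example 1.1.** Let $K_r=\{y;|y|<r\}$, and let $\rho$ and $\sigma$ be uniform on $K_R$ and $K_r$. Then new infections at $x$ come from individuals within distance $R$, and the random fluctuations come from those within distance $r$.

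Agram, Hilbert, Makhlouf & Øksendal [2, Theorem 3.2] prove that the solution stays nonnegative when the noise coefficient is the local one, $\beta Y$. The coefficient $\beta\,\sigma*Y$, with $R=r$ and on a bounded domain, appears in the motivating models of the 2018 version of [2] and of [3]. We shall see that with this coefficient a compactly supported density loses its positivity immediately. That leaves the following question.

**Problem 1.2.** Does positivity come back? More precisely, describe the random set of times $t$ at which $Y(t,x)\ge0$ for all $x$.

To state the answer, put

$$
\widehat f(z)=\int e^{z\cdot y}f(y)\,dy,\qquad D_f(\lambda,k)=\int(1-\cos k\cdot y)\,e^{\lambda\cdot y}f(y)\,dy
$$

for $z\in\mathbb C^n$ and $\lambda,k\in\mathbb R^n$. For $k\neq0$ define

$$
F(\lambda,k)=\frac{\frac{\beta^2}{2}D_{\sigma*\sigma}(\lambda,k)-\alpha D_\rho(\lambda,k)-\frac12|k|^2}{D_\sigma(\lambda,k)},\qquad \theta=\sup_{\lambda,\ k\ne0}F(\lambda,k).\tag{1.2}
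$$

The set in Problem 1.2 is $\{t;\ \beta B(t)\ge b_\xi(t)\}$ for a deterministic function $b_\xi$. In Example 1.1, with $\xi$ of compact support, we prove that

$$
b_\xi\equiv+\infty\quad\text{if }R<2r,\qquad\qquad b_\xi(t)=\theta t+O(\log t)\ \text{ as }t\to\infty\quad\text{if }R\ge2r.
$$

For general weights, let $\mathcal K$ be the convex hull of $\operatorname{supp}\rho$. We assume throughout that $0\in\operatorname{int}\mathcal K$. The two cases above, of short and long drift range, become:

- **(S)** $\operatorname{supp}\sigma\not\subset\frac12\mathcal K$.
- **(L)** For every $\varepsilon>0$ we have $\sigma*\sigma\le\varepsilon\rho$ a.e. outside some compact subset of $\operatorname{int}\mathcal K$.

Condition (L) holds whenever $\operatorname{supp}\sigma\subset\frac12\operatorname{int}\mathcal K$. In Example 1.1 it also holds for $R=2r$, because $\sigma*\sigma$ is continuous. So for balls the two cases are exhaustive.

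**Remark 1.3.** The positivity theory for SPDEs asks whether the nonnegative cone is invariant. See Cresson, Efendiev & Sonner [5], Tappe [15], Marinelli & Scarpa [12] and, for recent results on stochastic invariance, Abi Jaber & Tappe [1]. Invariance requires the noise to be tangent to the boundary of the cone. This fails for (1.1), and Theorem 2.2(i) below is an instance of that known obstruction. Invariance criteria do not describe what happens after the cone has been left, which is our subject.

For deterministic equations, the return of positivity is studied in the theory of eventually positive semigroups of Daners, Glück & Kennedy [6]. See Daners, Glück & Mui [7] for eventual positivity on compact subsets of unbounded domains. Our problem requires positivity on all of $\mathbb R^n$ at once, including the far tails.

The closest results known to us concern polynomials. De Angelis [8] characterised the polynomials whose high powers have positive coefficients, by the strict inequality $|f(z)|<f(|z|)$ off the nonnegative axis and a condition on the extreme coefficients. See also Bergweiler & Eremenko [4], Michelen & Sahasrabudhe [13] and, in several variables, Tan & To [14]. From this work we take the idea of turning such an inequality into positivity by the saddle point method, a method that goes back in this context to Hayman [9]. The inequality itself is the ridge property of Linnik & Ostrovskii [11]. When our kernels are nonnegative, they are multiples of quasi-infinitely divisible densities in the sense of Lindner, Pan & Sato [10].

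Here the saddle point estimate has to hold uniformly over a continuous, unbounded space. Moreover, the barrier is governed by the case of *equality* in the ridge inequality, which the strict criteria exclude. To our knowledge, neither the barrier nor the resulting phase transition has been described before.

The paper is organised as follows.

- Section 2 constructs the barrier and shows that it is infinite under (S) for compactly supported data (Theorems 2.1 and 2.2).
- Section 3 characterises eventual positivity for heat equations with a compactly supported signed interaction that is positive at the edge of its range. It also treats the case of equality (Theorem 3.5).
- Section 4 contains the main results, under (L) and for compactly supported data: the slope of the barrier and the three regimes (Theorems 4.1 and 4.2). For balls with $R$ large, and under a nonvanishing condition on $\widehat\xi$, we also find the exact logarithmic term (Theorem 4.4).
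- Section 5 finds the slope for data comparable to $e^{-\kappa|x|}$, without (S) or (L). For such data and small $\beta$, positivity holds at all large times even when $R=r$ (Theorem 5.1).
- Section 6 draws a consequence for the whole-space version of the vaccine problem of [2].

## 2 Solutions with space interactions in the noise, and the barrier

The letters $c,C$ denote positive constants that may change from line to line. For a real, compactly supported $\nu\in L^1(\mathbb R^n)$, put

$$
\Psi_\nu(z)=\tfrac12 z\cdot z+\widehat\nu(z),\qquad
Q_\nu(\lambda,k)=\Psi_\nu(\lambda)-\operatorname{Re}\Psi_\nu(\lambda+ik)=\tfrac12|k|^2+D_\nu(\lambda,k).
$$

Let $g_t$ be the kernel of $e^{t\Delta/2}$. The semigroup generated by $\frac12\Delta+\nu*$ has the kernel

$$
p^\nu_t=g_t+\sum_{j\ge1}\frac{t^j}{j!}\,g_t*\nu^{*j}.
$$

This kernel is bounded and continuous, has all exponential moments, and has transform $e^{t\Psi_\nu}$. Fourier inversion gives, for every $\lambda\in\mathbb R^n$,

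$$
p_t^\nu(x)=\frac{e^{-\lambda\cdot x}}{(2\pi)^n}\int e^{t\Psi_\nu(\lambda+ik)-ik\cdot x}\,dk.\tag{2.1}
$$

The interactions that arise from (1.1) are

$$
\nu_\vartheta=\alpha\rho-\tfrac{\beta^2}{2}\,\sigma*\sigma+\vartheta\sigma;\quad\vartheta\in\mathbb R.
$$

By (1.2) they satisfy

$$
Q_{\nu_\vartheta}=(\vartheta-F)\,D_\sigma;\quad k\ne0.\tag{2.2}
$$

The convolution operators in (1.1) are bounded on $L^2$, so the equation has a unique continuous $L^2$-valued mild solution. Each Fourier mode solves a scalar linear Itô equation, and hence

$$
\widehat Y(t,ik)=\widehat\xi(ik)\exp\big(t\Psi_{\nu_0}(ik)+\beta B(t)\widehat\sigma(ik)\big).
$$

Thus, almost surely and for all $t>0$,

$$
Y(t)=U(t,\beta B(t)),\qquad\text{where }U(t,b)=p_t^{\nu_{b/t}}*\xi.\tag{2.3}
$$

We always use this version. The function $U(t,b)$ is continuous in $x$ and has a positive integral. So it is either nonnegative or changes sign.

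**Theorem 2.1 (The barrier).** *For each $t>0$ there is a deterministic $b_\xi(t)\in(-\infty,+\infty]$ such that*

$$
Y(t)\ge0\text{ on }\mathbb R^n\iff\beta B(t)\ge b_\xi(t).
$$

*If $\widehat\xi(\lambda)<\infty$ and $k\ne0$, then*

$$
b_\xi(t)\ge tF(\lambda,k)+\frac1{D_\sigma(\lambda,k)}\log\frac{|\widehat\xi(\lambda+ik)|}{\widehat\xi(\lambda)}.\tag{2.4}
$$

*Proof.* Write $G\varphi=\sigma*\varphi$. Then $U(t,b+a)=e^{aG}U(t,b)$, and

$$
e^{aG}\varphi\ge\varphi\quad\text{if }a\ge0\text{ and }\varphi\ge0.\tag{2.5}
$$

Hence the closed set $\{b;\ U(t,b)\ge0\}$ contains every number to the right of any of its points. Let $b_\xi(t)$ be its infimum.

If $U=U(t,b)\ge0$, then $|\widehat U(\lambda+ik)|\le\widehat U(\lambda)$. By (2.2) this reads

$$
|\widehat\xi(\lambda+ik)|\le\widehat\xi(\lambda)\,e^{(b-tF)D_\sigma},
$$

which gives (2.4). Taking $\lambda=0$ and $k$ small shows that $b_\xi(t)>-\infty$. $\square$

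**Theorem 2.2.** *Suppose $\xi$ has compact support.*

*(i) Almost surely, $Y(t)$ changes sign for a sequence of times decreasing to $0$.*

*(ii) If (S) holds, then $Y(t)$ changes sign for every $t>0$.*

*Proof.* (i) Choose a unit vector $e$ such that $\sigma$ has positive mass in $\{e\cdot y>0\}$. Let $a$ be the maximum of $e\cdot x$ on $\operatorname{supp}\xi$. Then $\sigma*\xi$ has positive mass in $\{e\cdot x>a\}$. So there is $0\le\varphi\in C_0^\infty$ with $\langle\xi,\varphi\rangle=0$ and $\langle\sigma*\xi,\varphi\rangle>0$. As $(t,b)\to(0,0)$,

$$
\langle U(t,b),\varphi\rangle=b\,\langle\sigma*\xi,\varphi\rangle+O(t+b^2).
$$

Almost surely $B(t)\le-\sqrt t$ along a sequence $t\downarrow0$, and the claim follows.

(ii) By separation there are a unit vector $e$ and a number $a$ such that $\sigma$ has positive mass in $\{e\cdot y>a\}$ and $2a>h:=\max_{y\in\mathcal K}e\cdot y>0$. For $s>0$ we have $\widehat\sigma(se)\ge ce^{as}$ and $\widehat\rho(se)\le e^{hs}$. The term $-\frac{\beta^2}2\widehat\sigma^2$ therefore dominates, and for each fixed $\vartheta$,

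$$
\Psi_{\nu_\vartheta}(se)\le-ce^{2as}\quad\text{for large }s.\tag{2.6}
$$

Since $\widehat\xi(se)\le Ce^{Cs}$, the transform of $U(t,b)$ at $se$ decays faster than any exponential in $s$. The transform of a nonzero nonnegative function is at least $ce^{-Cs}$. Hence $U(t,b)$ changes sign for all $t>0$ and $b\in\mathbb R$. $\square$

## 3 The heat equation with a signed interaction, and eventual positivity

By (2.3), we need to know when $p_t^\nu$ is positive for a sign-changing $\nu$. In this section $\nu$ is always real, integrable and compactly supported. We call $\nu$ *edge-positive* if $0$ and $\operatorname{supp}\nu^-$ lie in the interior of the convex hull of $\operatorname{supp}\nu^+$. Put

$$
H(\lambda)=\nabla^2\Psi_\nu(\lambda)=I+\int yy^Te^{\lambda\cdot y}\nu(y)\,dy,\qquad
\overline H(\lambda)=I+\int yy^Te^{\lambda\cdot y}|\nu(y)|\,dy,
$$

and $\chi(k)=\min(1,|k|^2)$.

If $f\ge0$ is nonzero, integrable and compactly supported, then for $\lambda$ in a bounded set and all $k$,

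$$
c\,\chi(k)\le D_f(\lambda,k)\le C\chi(k).\tag{3.1}
$$

It suffices to check this at $\lambda=0$. There $D_f$ is continuous, is positive for $k\neq0$, has a positive definite Hessian at $k=0$, and tends to $\int f$ as $|k|\to\infty$.

The first lemma controls large $\lambda$.

**Lemma 3.1.** *If $\nu$ is edge-positive, there is $\ell$ such that for $|\lambda|\ge\ell$ and all $k$,*

$$
Q_\nu(\lambda,k)\ge\tfrac12|k|^2+|\lambda|\chi(k),\qquad \overline H(\lambda)\le3H(\lambda).
$$

*Proof.* Let $h(\lambda)$ be the maximum of $\lambda\cdot y$ on $\operatorname{supp}\nu^+$. There is $a>0$ such that $\lambda\cdot y\le h(\lambda)-3a|\lambda|$ for all $y\in\{0\}\cup\operatorname{supp}\nu^-$.

Cover $\operatorname{supp}\nu^+$ by finitely many open balls of radius $a$ centred in it. Each has positive $\nu^+$-mass, and on one of them $\lambda\cdot y\ge h(\lambda)-2a|\lambda|$. Apply (3.1) at $\lambda=0$ to $\nu^-$ and to the restrictions of $\nu^+$ to these balls. We get

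$$
D_{\nu^+}\ge c\,e^{h(\lambda)-2a|\lambda|}\chi(k)\ge c\,e^{a|\lambda|}\chi(k),\qquad D_{\nu^-}\le Ce^{h(\lambda)-3a|\lambda|}\chi(k).
$$

So $D_{\nu^-}\le\frac12D_{\nu^+}$ for large $|\lambda|$, and the first claim follows. This also gives $D_{|\nu|}\le3D_\nu$. Letting $k\to0$ along rays gives the second claim. $\square$

The next fact is classical for ridge functions of one variable. We include the proof.

**Lemma 3.2.** *If $Q_\nu\ge0$ everywhere, then $H(\lambda)$ is positive definite for every $\lambda$.*

*Proof.* Letting $k\to0$ gives $H\ge0$. Suppose $e^TH(\lambda)e=0$ for a unit vector $e$, and put

$$
f(\zeta)=\Psi_\nu(\lambda+\zeta e)-\Psi_\nu(\lambda)-\zeta\, e\cdot\nabla\Psi_\nu(\lambda).
$$

This entire function is not identically zero, since $\operatorname{Re}f(is)\to-\infty$ as $s\to\infty$. Thus $f(\zeta)=a\zeta^m+O(\zeta^{m+1})$ with $m\ge3$ and real $a\ne0$.

The hypothesis gives $\operatorname{Re}f(\zeta)\le f(\operatorname{Re}\zeta)$. Hence $a(\cos^m\phi-\cos m\phi)\ge0$ for all $\phi$. The choice $\phi=\pi/m$ gives $a>0$, while $\phi=2\pi/m$ gives $a<0$. This is a contradiction. $\square$

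**Lemma 3.3.** *Let $\sigma$ be a weight such that $\nu-\sigma$ is edge-positive. If $Q_\nu(\lambda,k)>0$ for all $\lambda$ and all $k\ne0$, then $Q_\nu\ge\varepsilon D_\sigma$ for some $\varepsilon>0$.*

*Proof.* For large $|\lambda|$, Lemma 3.1 applied to $\nu-\sigma$ gives $Q_\nu\ge D_\sigma$.

For bounded $\lambda$ we have $Q_\nu\ge c\chi(k)$. This follows from Lemma 3.2 for small $k$, from $Q_\nu\ge\frac12|k|^2-C$ for large $k$, and from compactness in between. Now use (3.1). $\square$

We next prove a saddle point formula whose constant does not depend on $\lambda$.

**Lemma 3.4.** *Let $L,M\ge1$ and $\delta=1/(LM)$. Suppose $\operatorname{supp}\nu\subset\overline K_L$ and $\|\nu\|_1\le M$, and let $\lambda$ satisfy $\overline H(\lambda)\le MH(\lambda)$. Then for $t\ge1$ and $x=t\nabla\Psi_\nu(\lambda)$,*

$$
p_t^\nu(x)=\frac{e^{t\Psi_\nu(\lambda)-\lambda\cdot x}}{\sqrt{\det(2\pi tH(\lambda))}}\,(1+\mathcal E),
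$$

*where, with $C$ depending only on $n,L,M$,*

$$
|\mathcal E|\le Ct^{-1/2}+Ct^{n/2}e^{nL|\lambda|}\int_{|k|>\delta}e^{-tQ_\nu(\lambda,k)}\,dk.\tag{3.2}
$$

*Proof.* Write $H=H(\lambda)$, so that $M^{-1}I\le H\le(1+ML^2e^{L|\lambda|})I$. Put

$$
E(k)=\Psi_\nu(\lambda+ik)-\Psi_\nu(\lambda)-ik\cdot\nabla\Psi_\nu(\lambda).
$$

By (2.1),

$$
1+\mathcal E=(2\pi)^{-n/2}\sqrt{\det(tH)}\int e^{tE(k)}\,dk.
$$

Since $\operatorname{Re}E=-Q_\nu$, the part $|k|>\delta$ is bounded by the last term of (3.2).

For $|k|\le\delta$, put $w=(tH)^{1/2}k$. Taylor's formula for $e^{ik\cdot y}$ gives

$$
\big|tE(k)+\tfrac12|w|^2\big|\le\frac{tL|k|}6\,k^T\overline Hk\le\frac{LM|k|}6|w|^2\le\min\Big(\frac{|w|^2}6,\ \frac{C|w|^3}{\sqrt t}\Big).
$$

Therefore

$$
|e^{tE(k)}-e^{-|w|^2/2}|\le Ct^{-1/2}|w|^3e^{-|w|^2/3}.
$$

The range of $w$ contains the ball of radius $\delta\sqrt{t/M}$. So the part $|k|\le\delta$ equals $1+O(t^{-1/2})$. $\square$

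These lemmas combine into the following result.

**Theorem 3.5 (Eventual positivity).** *Let $\nu$ be edge-positive.*

*(i) Suppose $Q_\nu\ge0$ everywhere, and let $\sigma$ be any weight. Then there are $C,t_0$ such that $p_t^{\nu+\varepsilon\sigma}>0$ on $\mathbb R^n$ whenever $t\ge t_0$ and $\varepsilon t\ge C\log t$.*

*(ii) The following are equivalent:*

- *(a) $p_t^\nu\ge0$ for some $t>0$;*
- *(b) $Q_\nu(\lambda,k)>0$ for all $\lambda$ and all $k\ne0$;*
- *(c) $p_t^\nu>0$ on $\mathbb R^n$ for all large $t$.*

*Proof.* (i) By Lemmas 3.1 and 3.2 and compactness, there is $M\ge1+\|\nu\|_1$ with $\overline H\le MH$ on $\mathbb R^n$. Adding $\varepsilon\sigma$, with $\varepsilon\ge0$, increases $H$ by a nonnegative matrix and $\overline H$ by at most that matrix. So Lemma 3.4 applies to $\nu+\varepsilon\sigma$, with the same $L,M,\delta$, for all $\varepsilon\in[0,1]$ and all $\lambda$.

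The Hessian of $\Psi_{\nu+\varepsilon\sigma}$ is at least $M^{-1}I$, so its gradient maps $\mathbb R^n$ onto $\mathbb R^n$. It is therefore enough to prove that $\sup_\lambda|\mathcal E|<1$.

There is $c_1>0$ such that

$$
Q_\nu+D_\sigma\ge c_1(1+|\lambda|+|k|^2);\quad|k|\ge\delta.
$$

For $|\lambda|\ge\ell$ this follows from Lemma 3.1. For $|\lambda|\le\ell$ it follows from (3.1) and $Q_\nu\ge\max(0,\frac12|k|^2-C)$.

Take $\varepsilon=n\log t/(c_1t)$, with $t$ so large that $\varepsilon\le1$ and $\log t\ge L$. Since $Q_{\nu+\varepsilon\sigma}\ge\varepsilon(Q_\nu+D_\sigma)$, the last term of (3.2) is at most

$$
Ct^{n/2}e^{nL|\lambda|}\,t^{-n(1+|\lambda|)}\int t^{-n|k|^2}dk\le Ct^{-n/2}.
$$

This proves positivity for that value of $\varepsilon$ and large $t$. Larger values of $\varepsilon$ follow from (2.5).

(ii) A nonzero nonnegative function $p$ satisfies $|\widehat p(\lambda+ik)|<\widehat p(\lambda)$ for $k\ne0$. So (a) implies (b), and clearly (c) implies (a).

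Assume (b). Let $\sigma$ be a weight supported in the interior of the convex hull of $\operatorname{supp}\nu^+$. Then $\nu-\varepsilon\sigma$ is edge-positive for every $\varepsilon$, since it agrees with $\nu$ near the boundary of that hull and outside it. By Lemma 3.3, $Q_{\nu-\varepsilon\sigma}\ge0$ for some $\varepsilon>0$. Applying (i) to $\nu-\varepsilon\sigma$ gives (c). $\square$

## 4 The critical noise intensity

### 4.1 The slope of the barrier

**Theorem 4.1.** *Assume (L). Then the supremum $\theta$ in (1.2) is finite and attained, and the following hold.*

*(i) There are deterministic constants $C,t_0$, independent of $\xi$, such that $Y(t,x)>0$ for all $x$ whenever $t\ge t_0$ and $\beta B(t)\ge\theta t+C\log t$.*

*(ii) If $\xi$ has compact support, then*

$$
b_\xi(t)=\theta t+O(\log t);\quad t\to\infty.
$$

*Proof.* We first check that every $\nu_\vartheta$ is edge-positive. By (L), $\sigma*\sigma$ is supported in $\mathcal K$. Hence $\operatorname{supp}\sigma\subset\frac12\mathcal K\subset\operatorname{int}\mathcal K$. Using (L) again, $\frac\alpha2\rho\le\nu_\vartheta\le\alpha\rho$ a.e. outside a compact subset of $\operatorname{int}\mathcal K$. The extreme points of $\mathcal K$ lie in $\operatorname{supp}\rho$, and so also in $\operatorname{supp}\nu_\vartheta^+$. Thus the convex hull of $\operatorname{supp}\nu_\vartheta^+$ is $\mathcal K$, and $\nu_\vartheta$ is edge-positive.

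By (2.2) and Lemma 3.1 for $\nu_0$, we have $F\le0$ for large $|\lambda|$. For bounded $\lambda$, the function $F$ is bounded above by (3.1). So $\theta<\infty$ and $Q_{\nu_\theta}\ge0$.

If the supremum were not attained, $Q_{\nu_\theta}$ would be positive for all $k\ne0$. Lemma 3.3 would then give $F\le\theta-\varepsilon$, which is impossible. Hence $\theta=F(\lambda_*,k_*)$ for some $\lambda_*$ and some $k_*\ne0$.

Part (i) follows from (2.3) and Theorem 3.5(i) for $\nu_\theta$. It also gives the upper bound in (ii).

For the lower bound, note that $s\mapsto\widehat\xi(\lambda_*+isk_*)$ is entire and nonzero at $s=0$. So it vanishes at $s=1$ to some finite order $m\ge0$. With $k_t=(1+1/t)k_*$ and $t$ large,

$$
|\widehat\xi(\lambda_*+ik_t)|\ge ct^{-m},\qquad F(\lambda_*,k_t)\ge\theta-C/t,\qquad D_\sigma(\lambda_*,k_t)\ge c.
$$

Inserting these bounds in (2.4) gives $b_\xi(t)\ge\theta t-C\log t$. $\square$

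### 4.2 The three regimes

**Theorem 4.2 (Phase transition).** *Assume (L), and let $\xi$ have compact support. The formula*

$$
\beta_c^2=\min_{\lambda,\ k\ne0}\frac{|k|^2+2\alpha D_\rho(\lambda,k)}{D_{\sigma*\sigma}(\lambda,k)}\tag{4.1}
$$

*defines a number $\beta_c\in(0,\infty)$, and the following hold.*

*(i) If $\beta<\beta_c$, then almost surely $Y(t)>0$ on $\mathbb R^n$ for all large $t$.*

*(ii) If $\beta>\beta_c$, then almost surely $Y(t)$ changes sign for all large $t$.*

*(iii) If $\beta=\beta_c$, then almost surely both behaviours occur at arbitrarily large times. Moreover,*

$$
\lim_{T\to\infty}P\Big(\frac1T\int_0^T\mathbf 1_{\{Y(t)\ge0\}}\,dt\le a\Big)=\frac2\pi\arcsin\sqrt a;\quad0\le a\le1.
$$

*Let $\tau$ be the supremum of the times at which $Y(t)$ changes sign in case (i), or is nonnegative in case (ii). In both cases,*

$$
\lim_{t\to\infty}\frac1t\log P(\tau>t)=-\frac{\theta^2}{2\beta^2}.\tag{4.2}
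$$

*Proof.* For fixed $(\lambda,k)$, the function $F$ is affine in $\beta^2$ with positive slope. The proof that its supremum is finite and attained also works for $\beta=0$, where $F<0$. So, as a function of $\beta^2\in[0,\infty)$, $\theta$ is finite, convex and lower semicontinuous, hence continuous. It is strictly increasing, is negative at $0$, and tends to $+\infty$. Thus it has a unique zero, at some $\beta_c>0$. There $F\le0$ with equality somewhere, which is (4.1).

Parts (i) and (ii) now follow from Theorem 4.1 and $B(t)/t\to0$.

In case (iii) we have $\theta=0$, and the first assertion follows from the law of the iterated logarithm. For large $t$, the events $\{Y(t)\ge0\}$ and $\{B(t)\ge0\}$ differ only when $|B(t)|\le C\log t$. This has probability $O(t^{-1/2}\log t)$. Hence

$$
\mathbb E\,\frac1T\int_0^T\big|\mathbf 1_{\{Y(t)\ge0\}}-\mathbf 1_{\{B(t)\ge0\}}\big|\,dt=O(T^{-1/2}\log T),
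$$

and Lévy's arcsine law for $B$ gives the limit.

To prove (4.2), put $W=\operatorname{sgn}(\theta)B$. If $0<a<|\theta|/\beta$ and $t$ is large, then $\tau>t$ implies $W(s)\ge as$ for some $s>t$. The martingale $e^{aW(s)-a^2s/2}$ then reaches $e^{a^2t/2}$, which has probability at most $e^{-a^2t/2}$.

If $a>|\theta|/\beta$ and $t$ is large, then $W(t+1)\ge a(t+1)$ implies $\tau>t$. This event has probability $e^{-a^2t/2+o(t)}$. Let $a\to|\theta|/\beta$ in both bounds. $\square$

**Example 4.3.** In Example 1.1 with $R\ge2r$,

$$
2\alpha\Big(\frac rR\Big)^n<\beta_c^2<\frac{n+2+\alpha R^2}{r^2}.
$$

Indeed, $\nu_0\ge0$ exactly when $\beta^2\le2\alpha(r/R)^n$. In that case $F<0$, and so $\theta<0$. At $\beta=\beta_c$, Lemma 3.2 for $\nu_0$ at $\lambda=0$ gives $1+(\alpha R^2-\beta_c^2r^2)/(n+2)>0$.

The lower bound is strict. So positivity returns for a range of $\beta$ in which the Itô-corrected interaction $\nu_0$ takes negative values.

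### 4.3 The logarithmic term

The error $O(\log t)$ in Theorem 4.1 cannot in general be improved when $n\ge2$. For balls with a long drift range we can locate the barrier up to a bounded error.

**Theorem 4.4.** *In Example 1.1, fix $n,r,\alpha,\beta$ and let $R$ be sufficiently large. Write*

$$
q(|k|)=Q_{\nu_\theta}(0,k),\qquad d(|k|)=D_\sigma(0,k).
$$

*Then $q$ has a finite, nonempty set of positive zeros $s_j$, of even orders $2m_j$. Put*

$$
\gamma=\max_j\frac{n-1/m_j}{2d(s_j)}\ \ge\ \frac{n-1}4.
$$

*Suppose $\xi$ has compact support and $k\mapsto\widehat\xi(ik)$ does not vanish identically on any of the spheres $|k|=s_j$. Then*

$$
b_\xi(t)=\theta t+\gamma\log t+O(1);\quad t\to\infty.
$$

The condition on $\xi$ holds, for instance, whenever its support has small enough diameter.

*Proof.* **Step 1: the maximum of $F$ lies at $\lambda=0$.** Let $\theta_0=\sup_kF(0,k)$ and $\nu=\nu_{\theta_0}$. Since $\widehat\sigma(ik)\in[-1,1]$, we have $D_{\sigma*\sigma}(0,k)\le2D_\sigma(0,k)$. Hence

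$$
-\frac{\frac12+2\alpha}{d(1)}\le\theta_0\le\beta^2,
$$

and these bounds do not depend on $R$. As $\nu$ is even,

$$
Q_\nu(\lambda,k)-Q_\nu(0,k)=\int(1-\cos k\cdot y)(\cosh\lambda\cdot y-1)\,\nu(y)\,dy.
$$

The terms of $\nu$ involving $\sigma$ contribute at least $-C\chi(k)(\cosh2r|\lambda|-1)$.

For the term $\alpha\rho$, keep only the cap $\{y\in K_R;\ \lambda\cdot y>R|\lambda|/2\}$. Use (3.1) after a rotation and a scaling. For $R\ge\max(1,4r)$ the contribution is at least

$$
c\,\chi(Rk)\big(\cosh\tfrac12R|\lambda|-1\big)\ge c\Big(\frac R{4r}\Big)^2\chi(k)\,(\cosh2r|\lambda|-1).
$$

Here $c$ and $C$ do not depend on $R$. So for large $R$,

$$
Q_\nu(\lambda,k)\ge Q_\nu(0,k)+|\lambda|^2\chi(k).\tag{4.3}
$$

Since $Q_\nu(0,k)\ge0$, it follows that $\theta=\theta_0$ and that the maximum of $F$ is attained at $\lambda=0$. Thus $q$ has a positive zero. It is analytic on $\mathbb R$, nonnegative, and tends to infinity, so its zeros are finite in number and of even order. The bound on $\gamma$ follows from $d\le2$.

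**Step 2: a limit in Fourier space.** Fix $a\in\mathbb R$. Put $b=\theta t+\gamma\log t+a$ and

$$
\mu_t(dk)=t^{n/2}\exp\big(-tq(|k|)-(\gamma\log t+a)\,d(|k|)\big)\,dk.
$$

Let $A$ be the set of indices that attain the maximum defining $\gamma$. Let $\omega_j$ be the uniform probability measure on $|k|=s_j$. We claim that, weakly as finite measures,

$$
\mu_t\to c_0\delta_0+\sum_{j\in A}c_je^{-a\,d(s_j)}\omega_j,\tag{4.4}
$$

where $c_0,c_j>0$ do not depend on $a$.

Near $0$ we have $q(s)\sim cs^2$ by Lemma 3.2, and $d(s)=O(s^2)$. The substitution $k=w/\sqrt t$ gives the first term.

Near $s_j$, substitute $|k|=s_j+ut^{-1/(2m_j)}$. Then $tq(|k|)$ converges to a positive multiple of $u^{2m_j}$ and is bounded below by another such multiple. Also

$$
\big|(\gamma\log t+a)\big(d(|k|)-d(s_j)\big)\big|\le o(1)\,|u|.
$$

So dominated convergence applies. The remaining power of $t$ has exponent $\frac n2-\frac1{2m_j}-\gamma d(s_j)$, which is zero for $j\in A$ and negative otherwise.

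Away from the zeros of $q$ the mass is exponentially small. This proves (4.4).

**Step 3: the upper bound.** Let $a>0$ and $\varepsilon=(\gamma\log t+a)/t$. Apply Lemma 3.4 to $\nu+\varepsilon\sigma$, with the constants $L,M,\delta$ from the proof of Theorem 3.5(i). We use (4.3), the inequality $D_\sigma(\lambda,k)\ge d(|k|)$, and the bound $e^{nL|\lambda|-t\delta^2|\lambda|^2}\le C$ for $t\ge1$. For large $t$ they give

$$
\sup_\lambda|\mathcal E|\le Ct^{-1/2}+C\mu_t(|k|\ge\delta),
$$

with $C$ independent of $a$. By (4.4), we can fix $a$ so large that the right side is below $1$ for all large $t$. Then $U(t,b)>0$.

**Step 4: the lower bound.** By Fourier inversion, $U(t,b)(x)$ is a positive multiple of $\int\widehat\xi(ik)e^{-ik\cdot x}\mu_t(dk)$. Put

$$
\phi_j(x)=\int\widehat\xi(ik)e^{-ik\cdot x}\,\omega_j(dk).
$$

If $U(t,b)\ge0$ along a sequence $t\to\infty$, then (4.4) gives

$$
c_0\widehat\xi(0)+\sum_{j\in A}c_je^{-a\,d(s_j)}\phi_j\ge0\quad\text{on }\mathbb R^n.
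$$

Suppose this holds for a sequence $a\to-\infty$. Divide by $\sum_{j\in A}c_je^{-a\,d(s_j)}$ and pass to a subsequence. We obtain a convex combination $\phi$ of the $\phi_j$ with $\phi\ge0$.

The Fourier transform of $\phi$ is a measure supported away from $0$. It is nonzero by our assumption on $\xi$. Take a nonzero Schwartz function $\psi$ whose Fourier transform is supported in a small ball about $0$. Then $\int\phi|\psi|^2=0$. But $\psi\ne0$ a.e. by analyticity, so $\phi=0$, a contradiction.

Hence there is an $a$ for which $U(t,b)$ changes sign at all large $t$. $\square$

## 5 Initial densities with exponential tails

The obstruction in Theorem 2.2(ii) comes from large $\lambda$. We now show that an initial density with decay rate $\kappa$ is affected only by $|\lambda|\le\kappa$. Neither (S) nor (L) is assumed. Put

$$
\theta_\kappa=\sup_{|\lambda|\le\kappa,\ k\ne0}F(\lambda,k),\qquad
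\beta_c(\kappa)^2=\inf_{|\lambda|\le\kappa,\ k\ne0}\frac{|k|^2+2\alpha D_\rho(\lambda,k)}{D_{\sigma*\sigma}(\lambda,k)}.
$$

By (3.1), $\theta_\kappa$ is finite and $0<\beta_c(\kappa)<\infty$. Also, $D_{\sigma*\sigma}/D_\sigma$ lies between two positive constants for $|\lambda|\le\kappa$. So $\theta_\kappa$ has the sign of $\beta-\beta_c(\kappa)$.

**Theorem 5.1.** *Suppose $ce^{-\kappa|x|}\le\xi(x)\le Ce^{-\kappa|x|}$ for some $\kappa>0$. Then*

$$
\lim_{t\to\infty}b_\xi(t)/t=\theta_\kappa.
$$

*Almost surely, for all large $t$, the solution $Y(t)$ is strictly positive on $\mathbb R^n$ if $\beta<\beta_c(\kappa)$, and changes sign if $\beta>\beta_c(\kappa)$. Under (S), $\beta_c(\kappa)\downarrow0$ as $\kappa\to\infty$.*

*Proof.* The function $\widehat\xi$ is holomorphic in the tube $|\operatorname{Re}z|<\kappa$ and is nonzero on a dense subset of it. So (2.4) gives $\liminf b_\xi(t)/t\ge\theta_\kappa$.

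For the upper bound, fix $\vartheta>\theta_\kappa$. We write $\Psi,Q,p_t$ for the objects associated with $\nu_\vartheta$, and we show that $p_t*\xi>0$ for large $t$.

**Step 1: bounds on the kernel.** In polar coordinates $k=se$, the function $F$ extends continuously to $s=0$. It tends to $-\infty$ as $s\to\infty$, locally uniformly in $\lambda$. Hence $\theta_{\kappa'}<\vartheta$ for some $\kappa'>\kappa$.

For $|\lambda|\le\kappa'$, we combine (2.2), (3.1) and $Q\ge\frac12|k|^2-C$ to get $Q\ge c|k|^2$. In particular $cI\le H\le C_1I$ there, for some constant $C_1$. Define

$$
\Lambda(v)=\max_{|\lambda|\le\kappa'}\big(\lambda\cdot v-\Psi(\lambda)\big),\qquad V=\nabla\Psi(K_{\kappa'}).
$$

The function $\Lambda$ is $\kappa'$-Lipschitz. The set $V$ is open, so it contains the $\eta$-neighbourhood of the compact set $\nabla\Psi(\overline K_\kappa)$ for some $\eta>0$. For large $t$, formula (2.1) and Lemma 3.4 give, respectively,

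$$
|p_t(tv)|\le Ce^{-t\Lambda(v)}\ \text{ for all }v,\qquad p_t(tv)\ge ct^{-n/2}e^{-t\Lambda(v)}\ \text{ for }v\in V.\tag{5.1}
$$

**Step 2: the positive contribution.** Fix $x=tw$. Let $\lambda_0$ maximise $\lambda\cdot w-\Psi(\lambda)$ over $\overline K_\kappa$, with maximum value $m$, and put $v_0=\nabla\Psi(\lambda_0)$. The first order condition gives $\lambda_0\cdot(w-v_0)=\kappa|w-v_0|$. Therefore

$$
\Lambda(v_0)+\kappa|w-v_0|=m.
$$

For $t>1/\eta$ the ball $|y-tv_0|<1$ lies in $tV$. Keeping only this ball and using (5.1), we get

$$
\int_{tV}p_t(y)\,\xi(x-y)\,dy\ge ct^{-n/2}e^{-tm}.\tag{5.2}
$$

**Step 3: the remainder.** Fix $0<s\le\min(\kappa'-\kappa,\eta/C_1)$. If $v\notin V$, then $|v-v_0|\ge\eta$. Test the definition of $\Lambda(v)$ with $\lambda=\lambda_0+s(v-v_0)/|v-v_0|$. Taylor's formula gives

$$
\Lambda(v)\ge\lambda_0\cdot v-\Psi(\lambda_0)+\tfrac s2|v-v_0|.
$$

Since $\kappa|w-v|\ge\lambda_0\cdot(w-v)$, it follows that $\Lambda(v)+\kappa|w-v|\ge m+\frac s2|v-v_0|$. Hence

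$$
\int_{\mathbb R^n\setminus tV}|p_t(y)|\,\xi(x-y)\,dy\le Ce^{-tm}\int_{|y|\ge\eta t}e^{-s|y|/2}\,dy\le Ce^{-tm}e^{-s\eta t/4}.\tag{5.3}
$$

The constants in (5.2) and (5.3) do not depend on $x$. So $U(t,\vartheta t)=p_t*\xi>0$ on $\mathbb R^n$ for all large $t$, and the limit is proved. The statements about $Y$ follow from (2.5) and $B(t)/t\to0$.

Finally, assume (S), and suppose $0<\beta\le\beta_c(\kappa)$ for all $\kappa$. Then $Q_{\nu_0}\ge0$ everywhere, so $\Psi_{\nu_0}$ is convex on $\mathbb R^n$. This contradicts (2.6). $\square$

## 6 Application to vaccine optimisation

We add a vaccination rate $u$ to the model, as in [2, Section 5]:

$$
dY^u=\big(\tfrac12\Delta Y^u+\alpha\,\rho*Y^u-uY^u\big)dt+\beta\,\sigma*Y^u\,dB(t),\qquad Y^u(0)=\xi.
$$

If $u=u(t)$ is bounded, predictable and independent of $x$, then $Y^u(t)=\exp(-\int_0^tu(s)ds)\,Y(t)$. All the preceding results on the sign of the solution then hold unchanged.

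For controls that depend on $x$, consider the cost

$$
J(u)=\mathbb E\Big[\frac{c_*}2\int_0^T\!\!\int u^2Y^u\,dx\,dt+\int h_0(x)Y^u(T,x)\,dx\Big],
$$

where $c_*>0$ and $0\le h_0\in L^2$. Let $\mathcal U$ be the set of bounded, nonnegative, predictable controls that vanish for $x$ outside a bounded set. The bound and the set may depend on the control. A nonnegative density would give $J\ge0$. Here the controller can exploit the negative values, even in the regimes where they eventually disappear.

**Theorem 6.1.** *For every $\beta>0$ and $T>0$ we have $\inf_{u\in\mathcal U}J(u)=-\infty$.*

*Proof.* Fix $t_1\in(0,T)$. Since $b_\xi(t_1)>-\infty$, there is a ball $K$ with

$$
a:=\mathbb E\int_KY(t_1,x)^-dx>0.
$$

Put $w=\mathbf 1_K\mathbf 1_{\{Y(t_1,\cdot)<0\}}$, and for large $N$ let $u_N=Nw\,\mathbf 1_{(t_1,t_1+1/N]}$. Because $u_N\ge0$, the energy inequality bounds $\mathbb E\|Y^{u_N}(t)\|_2^2$ uniformly in $N$ and $t\le T$. In particular the terminal cost stays bounded.

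Let $Z_N(s)=Y^{u_N}(t_1+s/N)$ and $P_t=e^{t\Delta/2}$. The mild form of the equation gives, in $L^2(\Omega\times\mathbb R^n)$ and uniformly for $s\in[0,1]$,

$$
Z_N(s)=P_{s/N}Y(t_1)-\int_0^sP_{(s-v)/N}\big(wZ_N(v)\big)\,dv+O(N^{-1/2}).
$$

By strong continuity of $P_t$, the process $e^{-sw}Y(t_1)$ satisfies the same relation with error $o(1)$. Gronwall's lemma yields $Z_N(s)\to e^{-sw}Y(t_1)$, uniformly in $s$. The running cost is therefore

$$
\frac{c_*N}2\,\mathbb E\int_0^1\!\!\int wZ_N(s)\,dx\,ds=-\frac{c_*N}2\big((1-e^{-1})a+o(1)\big),
$$

which tends to $-\infty$. $\square$
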